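\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ID}{I_{\mathcal D}}
\newcommand{\MUS}{\mathit{MUSes}}
\newcommand{\var}{\mathit{var}}

\begin{document}
\title{On the Distribution Index of Clausal Knowledge Bases:\\ A Packing--Covering Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distribution index $\ID$ of Jabbour, Ma, Raddaoui, Sa\"is and Salhi counts the experts who can repair a knowledge base in parallel. We ask what it means for this index to be small: must all conflicts then pass through a few variables? For sets of clauses, the least number of such variables is the contension measure $I_c$, and we show that $\ID$ is the corresponding packing number. We answer the question for every clause language that is specified by the allowed numbers of positive and negative literals and admits an inconsistent base. The measure $I_c$ is bounded by a function of $\ID$ exactly when, up to exchanging signs, the language has only facts, rules with one premise, and negative clauses of some bounded width $r$. In that case $\ID\le I_c\le 3r^2\ID$, and the order $r^2$ is optimal when rules are allowed. In every other case $I_c$ is unbounded already for $\ID=1$. For finite languages, unless $\mathrm P=\mathrm{NP}$, the same condition decides whether $\ID$ can be approximated within a constant factor in polynomial time.
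\end{abstract}

\section{Introduction}

Inconsistency measures for knowledge bases (KBs) are usually divided into two families. Syntactic measures are computed from the minimal unsatisfiable subsets (MUSes) of a base \cite{HK10}. Semantic measures count the variables affected by the inconsistency. A standard example is the contension measure $I_c$ \cite{GH11}, and the measure of \cite{XM12} combines the two views.

The \emph{distribution index} $\ID$ \cite{J14,J15} is a syntactic measure with an operational meaning. It is the largest number of disjoint inconsistent parts of a KB whose union contains no MUS besides those of the parts. Each part can then be handed to a different expert. Jabbour et al.\ prove that $\ID$ is the least measure satisfying their postulates, and that it is at most the size $\delta_{hs}$ of a smallest hitting set of the MUSes. Its complexity is studied, under the name $I_{CC}$, in \cite{TW19}.

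A large index is witnessed by a decomposition. We are interested in what explains a small one, and the experiments of \cite{J14} do report the value $1$ on several real instances. Consider
\[
K=\{a_j,\ a_j\to x,\ x\to b_j,\ \neg b_j\mid 1\le j\le n\}.
\]
Here $\ID(K)=1$ and $\delta_{hs}(K)=n$, so hitting sets of formulae give no explanation. The obstacle to parallel work is the variable $x$, which occurs in every conflict; in other words, $I_c(K)=1$. This suggests a question that, to our knowledge, has not been considered:
\begin{quote}
\emph{If a base cannot be distributed among many experts, do all its conflicts pass through a few variables?}
\end{quote}

We answer it for sets of clauses. Our contributions are the following.
\begin{itemize}
\item On clausal bases, $\ID$ is the maximum number of variable-disjoint MUSes (Theorem~\ref{thm:ind}). Hence $\ID$ and $I_c$ are the packing and covering numbers of the same hypergraph.
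\item For bases of facts, one-premise rules and negative clauses of width at most $r$, we prove $I_c\le 3r^2\ID$ by a polynomial-time algorithm (Theorem~\ref{thm:upper}). Although a MUS of such a base has at most $r$ facts, the factor must be quadratic: there are such bases with $\ID=1$ and $I_c>r^2/8$ (Theorem~\ref{thm:lower}).
\item Up to exchanging signs, no other clause language that admits an inconsistent base allows any bound on $I_c$ in terms of $\ID$ (Theorem~\ref{thm:class}). If such a language is finite, approximating $\ID$ within any constant factor is NP-hard (Theorem~\ref{thm:approx}).
\end{itemize}

The positive case is the class IHS-B of bounded implicative hitting set formulae. For this class, minimum clause deletion is known to have a constant-factor approximation \cite{KSTW01}. That result concerns covering only and produces no disjoint conflicts. In graph terms, our bound is an Erd\H{o}s--P\'osa theorem for rooted forests in digraphs, whose case $r=1$ is covered by Menger's theorem. The closest such result that we know is the theorem on tripods in \cite{BHOP24}, which treats one fixed pattern by other methods. To construct the packing we adapt the confluent flow rounding of Chen et al.\ \cite{CKLRSV07}.

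Sections~\ref{sec:prelim} and~\ref{sec:measures} fix notation and recall the measures. Section~\ref{sec:ind} characterizes independent conflicts. Section~\ref{sec:dual} proves the two quadratic bounds, and Section~\ref{sec:class} gives the classification. Section~\ref{sec:comp} deals with computation, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

A \emph{clause} is a non-empty disjunction of literals on distinct variables. Unless stated otherwise, a \emph{base} $K$ is a finite set of clauses, and $\var(K)$ is its set of variables. A \emph{conflict} of $K$ is an inconsistent subset of $K$. A \emph{MUS} is an inclusion-minimal conflict, and $\MUS(K)$ is the set of all MUSes of $K$. For a set $X$ of variables, $K-X$ consists of the clauses of $K$ that mention no variable of $X$.

\begin{definition}[Clause language]
A clause has \emph{type} $(p,q)$ if it has $p$ positive and $q$ negative literals. A \emph{clause language} $\Gamma$ is a finite or infinite set of types, and a \emph{$\Gamma$-base} is a base whose clauses have types in $\Gamma$. We call $\Gamma$ \emph{non-trivial} if it contains a type $(p,0)$ and a type $(0,q)$.
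\end{definition}

Over a trivial language every base is satisfied by a constant assignment. Clauses of type $(1,0)$ are called \emph{facts}, clauses $u\to v$ of type $(1,1)$ are \emph{rules}, and clauses of type $(0,q)$ are \emph{denials}. We identify a fact with its variable and a denial with its set of variables.

\begin{definition}[IHS-B]
For $r\ge1$ let $\Gamma_r=\{(1,0),(1,1),(0,1),\dots,(0,r)\}$. A language is \emph{IHS-B} if, possibly after exchanging positive and negative literals in all its types, it is contained in some $\Gamma_r$. The least such $r$ is its \emph{width}.
\end{definition}

We use two hardness results. Approximating the independence number of a graph within any constant factor is NP-hard \cite{AS98}. The \emph{two paths problem} is NP-complete \cite{FHW80}: given a digraph with distinct vertices $s_1,s_2,t_1,t_2$, decide whether it has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

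\section{Inconsistency Measures}\label{sec:measures}

\begin{definition}[Distribution index \cite{J14}]
A \emph{partial MUS-decomposition} of $K$ is a family $K_1,\dots,K_n$ of pairwise disjoint conflicts of $K$ such that every MUS of $K_1\cup\dots\cup K_n$ is contained in some $K_i$. The \emph{distribution index} $\ID(K)$ is the largest possible $n$.
\end{definition}

The contension measure \cite{GH11} is the least number of variables that take the value ``both'' in a three-valued model of $K$. Such a model satisfies a clause exactly when the clause has a true literal or mentions one of these variables. For clausal bases the definition therefore reads as follows.

\begin{definition}[Contension]
A set $X$ of variables is a \emph{cover} of $K$ if $K-X$ is consistent, that is, if $X$ meets $\var(M)$ for every $M\in\MUS(K)$. The least size of a cover is $I_c(K)$.
\end{definition}

We write $\delta_{hs}(K)$ for the least number of clauses whose removal makes $K$ consistent. Picking a variable in each removed clause shows that $I_c\le\delta_{hs}$. All three measures are invariant under exchanging signs.

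The following postulates come from \cite{HK10}, except for the last one, which is from \cite{J14}.
\begin{itemize}
\item \emph{Consistency}: $I(K)=0$ iff $K$ is consistent.
\item \emph{Monotony}: $I(K)\le I(K')$ whenever $K\subseteq K'$.
\item \emph{Free Formula Independence}: removing a clause that lies in no MUS does not change $I$.
\item \emph{MinInc}: $I(M)=1$ for every MUS $M$.
\item \emph{Independent Decomposability}: $I(\bigcup_iK_i)=\sum_iI(K_i)$ whenever $\MUS(\bigcup_iK_i)=\bigcup_i\MUS(K_i)$ and, for $i\ne j$, every MUS of $K_i$ is disjoint from every MUS of $K_j$.
\end{itemize}

\section{Independent Conflicts in Clausal Bases}\label{sec:ind}

The definition of $\ID$ does not mention variables, and for general formulae independent conflicts may share them.

\begin{example}
The MUSes of the non-clausal base $\{x\leftrightarrow y_j,\ x\leftrightarrow\neg y_j\mid 1\le j\le n\}$ are the $n$ pairs with a common index $j$. Its distribution index is $n$, although every conflict mentions $x$.
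\end{example}

This cannot happen with clauses. The proof uses the usual splitting of a minimal unsatisfiable formula on a variable (see \cite{KK09}).

\begin{lemma}\label{lem:share}
If two disjoint MUSes $M,M'$ share a variable, then $M\cup M'$ contains a MUS that meets both $M$ and $M'$.
\end{lemma}

\begin{proof}
Let $x$ be a shared variable. A MUS has no pure literal, so $x$ and $\neg x$ both occur in $M$ and in $M'$. Let $N$ consist of the clauses of $M$ without the literal $\neg x$, and $N'$ of the clauses of $M'$ without the literal $x$. Both are consistent, being proper subsets of MUSes. A model of $N$ with $x$ false would satisfy $M$, so $N\models x$. Likewise $N'\models\neg x$. Hence $N\cup N'$ contains a MUS, and this MUS lies neither in $N$ nor in $N'$.
\end{proof}

\begin{theorem}\label{thm:ind}
For a clausal base $K$, $\ID(K)$ is the maximum number of pairwise variable-disjoint conflicts of $K$. In particular, $\ID(K)\le I_c(K)\le\delta_{hs}(K)$.
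\end{theorem}

\begin{proof}
A MUS cannot be split into two non-empty variable-disjoint sets, since their models could be combined. So variable-disjoint conflicts form a partial MUS-decomposition. Conversely, choose a MUS in each part of a partial MUS-decomposition. If two of them shared a variable, Lemma~\ref{lem:share} would give a MUS of the union that is contained in no part. Finally, a cover contains a variable of every conflict.
\end{proof}

The two measures are also the extremes of a natural range. Say that $I$ satisfies \emph{Forgetting} if $I(K)\le I(K-\{x\})+1$ for every base $K$ and variable $x$.

\begin{proposition}\label{prop:range}
On clausal bases, $\ID$ is the least and $I_c$ is the greatest measure that satisfies Forgetting and the five postulates of Section~\ref{sec:measures}.
\end{proposition}

\begin{proof}
Let $I$ be such a measure. As in \cite{J14}, applying Monotony, Independent Decomposability and MinInc to a largest family of variable-disjoint MUSes gives $I\ge\ID$. Applying Forgetting to each variable of a smallest cover, and then Consistency, gives $I\le I_c$.

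By Theorem~\ref{thm:ind}, $\ID$ and $I_c$ are the packing and covering numbers of the hypergraph $\{\var(M)\mid M\in\MUS(K)\}$. This yields Forgetting and the first four postulates for both. Under the hypothesis of Independent Decomposability, Lemma~\ref{lem:share} shows that MUSes of different $K_i$ share no variable. The hypergraph is then a disjoint union, and both numbers add up.
\end{proof}

Our question therefore also asks how far these postulates determine the measure.

\section{A Duality for IHS-B Bases}\label{sec:dual}

Let $K$ be a $\Gamma_r$-base. Its rules are the arcs of a digraph on $V=\var(K)$. A \emph{derivation} of $v$ is a directed path from a fact to $v$, possibly with a single vertex. A set $W\subseteq V$ is \emph{grounded} if each of its elements has a derivation inside $W$. Unions of grounded sets are grounded.

The derivable variables form the least model of the facts and rules. Consequently:
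\begin{itemize}
\item $\ID(K)$ is the maximum number of disjoint grounded sets that each contain a denial;
\item $X$ is a cover iff it meets every grounded set that contains a denial.
\end{itemize}
For $r=1$, Menger's theorem gives $\ID=I_c$. For general $r$ we prove the following.

\begin{theorem}\label{thm:upper}
Every $\Gamma_r$-base $K$ satisfies $I_c(K)\le 3r^2\,\ID(K)$. Moreover, in time polynomial in the size of $K$ one can compute a partial MUS-decomposition with some number $m$ of parts, together with a cover of size at most $3r^2m$.
\end{theorem}

We may assume that $K$ is inconsistent. We may also assume that every variable has a derivation, because a clause that mentions an underivable variable lies in no MUS. For a function $d$ on $V$ we write $d(W)=\sum_{v\in W}d(v)$.

\subsection{A Linear Program}

Call $d:V\to\mathbb Q_{\ge0}$ \emph{routable} if the derivations can be given non-negative weights so that, for every $v$, those ending at $v$ have total weight $d(v)$ and those containing $v$ have total weight at most $1$. With a variable $w_T\ge0$ for each denial $T$, let
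\begin{equation}\label{eq:lp}
\phi=\max\Big\{\sum_Tw_T \ \Big|\ \text{the function } d(v)=\sum_{T\ni v}w_T \text{ is routable}\Big\}.
\end{equation}
Routability is a flow condition with unit vertex capacities, so \eqref{eq:lp} can be written as a linear program of polynomial size. The standard threshold rounding of its dual gives a cover.

\begin{lemma}\label{lem:cover}
A cover of size at most $r\phi$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
The dual of \eqref{eq:lp} minimizes $y(V)$ over $y\ge0$ and real $z$, subject to $z(T)\ge1$ for each denial $T$ and $z(t)\le y(P)$ for each derivation $P$ of $t$. To solve it in polynomial time, replace the latter constraints by $z(s)\le y(s)$ for facts $s$ and $z(v)\le z(u)+y(v)$ for rules $u\to v$.

Take an optimal $y$, so that $y(V)=\phi$. Let $\rho(v)$ be the least value of $y(P)$ over the derivations $P$ of $v$. Each denial contains a variable $t$ with $\rho(t)\ge1/r$. For $0<\theta\le1/r$ put
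\[
X_\theta=\{v\mid \rho(v)-y(v)<\theta\le\rho(v)\}.
\]
On any derivation of such a $t$, let $v$ be the first vertex with $\rho(v)\ge\theta$. If $v$ starts the derivation, then $\rho(v)-y(v)=0$. Otherwise its predecessor $u$ gives $\rho(v)-y(v)\le\rho(u)<\theta$. In both cases $v\in X_\theta$, so $X_\theta$ is a cover.

For uniformly random $\theta$, the expected size of $X_\theta$ is at most $r\,y(V)$. There are only $O(|V|)$ different sets $X_\theta$, and we return a smallest one.
\end{proof}

\subsection{From Fractional Derivations to Disjoint Conflicts}

We now divide the variables into grounded sets that receive little demand. The confluent flow theorem of \cite{CKLRSV07} bounds the largest demand of such a set, with a logarithmic loss that is unavoidable. We only need the sum of the squared demands. The next proof adapts their operations (cancelling cycles, absorbing a vertex, deactivating a sink) to a quadratic potential.

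\begin{lemma}\label{lem:round}
Let $d$ be routable, with $D=d(V)\ge1$. One can compute in polynomial time disjoint grounded sets $W_1,\dots,W_k$ whose union contains every $v$ with $d(v)>0$, and such that $\sum_id(W_i)^2\le3D$.
\end{lemma}

\begin{proof}
Let $k=\lfloor D\rfloor\le|V|$. We maintain disjoint grounded sets $W_1,\dots,W_k$, initially empty, and a set $A$ of \emph{open} indices, initially $\{1,\dots,k\}$. Put $U=V\setminus\bigcup_iW_i$.

For $i\in A$, an \emph{$i$-route} is a directed path in $U$ whose first vertex is a fact or has an in-neighbour in $W_i$. A \emph{routing} gives non-negative weights to the pairs $(i,P)$, where $P$ is an $i$-route. For each $v\in U$, the routes ending at $v$ must have total weight $d(v)$, and those containing $v$ must have total weight at most $1$. A pair of positive weight is \emph{used}. The \emph{load} $b_i$ of an index $i\le k$ is $d(W_i)$ plus the total weight of the $i$-routes. The \emph{length} of the routing is the sum over all pairs of weight times number of vertices. We keep the invariant
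\begin{equation}\label{eq:inv}
\text{some routing satisfies}\quad\sum_{i=1}^kb_i^2+2|A|\le3D .
\end{equation}
Initially, split the weight of each derivation equally among the $k$ indices. The left side is then $D^2/k+2k$, which is at most $3D$ because $k\le D\le2k$.

If $d(U)=0$, then $b_i=d(W_i)$ for all $i$ and we are done. Otherwise we decrease $|U|+|A|$ as follows. Choose a routing that minimizes $\sum_ib_i^2$ and, subject to this, has minimum length. Let $H$ be the bipartite graph that joins $i$ to $v$ when a used $i$-route starts at $v$. It has at least one edge. If $iv$ is an edge, then every path in $U$ that starts at $v$ is an $i$-route.

We may assume that $H$ is a forest. Indeed, given a cycle $i_1v_1i_2v_2\dots$, reassign from $i_l$ to $i_{l+1}$ a weight $\varepsilon$ of the routes starting at $v_l$, for all $l$ cyclically, with $\varepsilon$ as large as possible. The loads and the length are unchanged, while $H$ loses an edge and gains none.

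Define a digraph, with loops allowed, on the indices that are not isolated in $H$. It has an arc $j\to i$ whenever a used $j$-route $P$ contains an $H$-neighbour $v$ of $i$. A \emph{transfer} along this arc moves a small weight $\varepsilon$ from $(j,P)$ to $(i,P')$, where $P'$ is the part of $P$ from $v$ onwards. The result is again a routing, in which load $\varepsilon$ has passed from $j$ to $i$. The length does not increase, and it decreases if $P'\ne P$.

Let $C$ be a strong component of this digraph that no arc enters from outside. Let $N$ be the set of $H$-neighbours of $C$. We claim:
\begin{itemize}
\item[(a)] all indices in $C$ have the same load;
\item[(b)] every used route containing a vertex $v\in N$ has its index in $C$ and starts at $v$.
\end{itemize}
For (a), a transfer along an arc $j\to i$ with $b_j>b_i$ would decrease the sum of the squared loads. So loads never decrease along arcs, and they are constant on $C$. For (b), let $i\in C$ be an $H$-neighbour of $v$, and let $P$ be a used $j$-route containing $v$. Then $j\to i$ is an arc, so $j\in C$ and the arc lies on a directed cycle, possibly a loop. If $P$ did not start at $v$, equal transfers around this cycle would keep all loads and decrease the length.

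By (b), $C\cup N$ is a union of components of the forest $H$. It has no isolated vertex, so it contains a leaf.

\emph{Case 1: some $v\in N$ is a leaf.} Let $i$ be its neighbour. By (b), all used routes containing $v$ are $i$-routes starting at $v$. Add $v$ to $W_i$, which stays grounded. Delete $v$ from these routes, and discard the one-vertex route, whose weight is $d(v)$. This gives a routing with the same loads.

\emph{Case 2: no vertex of $N$ is a leaf.} Then some $i\in C$ is a leaf, and its neighbour $v$ has another neighbour $j\in C$. All used $i$-routes start at $v$, so their total weight $a$ is at most $1$. Reassign them to $j$ and remove $i$ from $A$. By (a), the sum of the squared loads grows by $2a^2\le2$, while $2|A|$ falls by $2$.

In both cases \eqref{eq:inv} is preserved, so the process ends after at most $|V|+k$ steps.

It remains to bound the cost of a step. Routings are the path decompositions of flows from the open indices to the demands in $U$, with unit vertex capacities. The optimal load vector is unique by strict convexity, and convex quadratic programming finds it in polynomial time \cite{KTK80}. A minimum cost flow with these loads gives a routing of minimum length that uses polynomially many routes. Each step starts afresh from $d$, $A$ and the sets $W_i$, so all numbers keep polynomial size.
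\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:cover}, it suffices to find $m\ge\phi/(3r)$ variable-disjoint conflicts. Let $w,d$ be optimal in \eqref{eq:lp} and put $D=d(V)$, so that $\phi\le D\le r\phi$. If $D<1$, the single conflict $K$ is enough. Otherwise take the sets $W_i$ of Lemma~\ref{lem:round}.

Consider only the denials $T$ with $w_T>0$. Let $W(T)$ be the union of the sets $W_i$ that meet $T$. It is grounded and contains $T$. Write $T\sim T'$ if $W(T)\cap W(T')\ne\emptyset$, which means that some $W_i$ meets both $T$ and $T'$. Summing over ordered pairs, including those with $T=T'$, we get
\[
Q(w):=\sum_{T\sim T'}w_Tw_{T'}\le\sum_i\Big(\sum_{T:\,T\cap W_i\ne\emptyset}w_T\Big)^2\le\sum_id(W_i)^2\le3r\phi .
\]
We finish with the argument of Motzkin and Straus \cite{MS65}, keeping the relation $\sim$ fixed. Suppose that distinct $T\sim T'$ both have positive weight. Then $Q$ is an affine function of the amount of weight shifted from one to the other, so one of the two weights can be made zero without increasing $Q$. Repeat this until the $m$ denials that still have positive weight are pairwise unrelated. Their weights sum to $\phi$, so the Cauchy--Schwarz inequality gives $\phi^2/m\le Q\le3r\phi$. Their sets $W(T)$ are disjoint, and the clauses inside each of these sets form a conflict.
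\end{proof}

\subsection{The Quadratic Factor Is Necessary}

The construction combines an intersecting family with a layered digraph of the kind used for the logarithmic lower bound in \cite{CKLRSV07}. A quadratic gap of a similar flavour, for monochromatic hitting sets of intersecting hypergraphs, appears in \cite{P26}.

\begin{definition}[Triangle]
A \emph{triangle} has disjoint sets of variables $L_1,\dots,L_r$ with $|L_a|=a$, called \emph{levels}. Its facts are the variables of $L_r$. Its rules are $u\to v$ for all $u\in L_{a+1}$ and $v\in L_a$, $1\le a<r$.
\end{definition}

\begin{lemma}\label{lem:triangle}
In a triangle:
\begin{itemize}
\item[(1)] two grounded sets that each contain a level intersect;
\item[(2)] for every set $X$ of $e<r$ variables, some level $L_a$ with $a\le e+1$ lies in a grounded set that avoids $X$.
\end{itemize}
\end{lemma}

\begin{proof}
A grounded set containing $L_a$ meets $L_b$ for every $b\ge a$, which proves (1).

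For (2), one of $L_1,\dots,L_{e+1}$ avoids $X$. Let $L_a$ be the last one that does. We claim that no level $L_b$ with $b>a$ is contained in $X$. This is clear if $b>e$. If $a<b\le e$, then $X$ would have $b$ elements in $L_b$ and at least one in each of the other $e-a$ levels among $L_{a+1},\dots,L_{e+1}$. That gives $b+e-a>e$ elements, which is impossible. Hence $(L_a\cup\dots\cup L_r)\setminus X$ is grounded.
\end{proof}

Thus each deleted variable raises the size of the smallest available level by at most one, counted over the whole set $X$.

\begin{theorem}\label{thm:lower}
For every $r\ge1$ there is a $\Gamma_r$-base with $\ID=1$ and $I_c>r^2/8$. As $r\to\infty$, there are such bases with $I_c\ge(1/4-o(1))r^2$.
\end{theorem}

\begin{proof}
Let $E_1,\dots,E_n$ be pairwise intersecting sets of $q\le r$ points each, with every point in at most $\lambda$ of them. Take a separate triangle, with levels $L^p_a$, for each point $p$. For every $j$ and every choice of positive integers $(a_p)_{p\in E_j}$ with sum at most $r$, add the denial $\bigcup_{p\in E_j}L^p_{a_p}$.

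The resulting $\Gamma_r$-base is inconsistent. Any two denials contain levels of a common triangle, so $\ID=1$ by Lemma~\ref{lem:triangle}(1).

Let $X$ be a cover with $e_p$ variables in the triangle of $p$. If $\sum_{p\in E_j}(e_p+1)\le r$ for some $j$, then Lemma~\ref{lem:triangle}(2) gives a grounded set that avoids $X$ and contains a denial. Hence $\sum_{p\in E_j}e_p\ge r-q+1$ for all $j$. Summing over $j$ yields
\[
|X|\ge n(r-q+1)/\lambda .
\]
Let $q=\lceil r/2\rceil$, and let $E_j$ be the set of edges at vertex $j$ in the complete graph on $n=q+1$ vertices. Then $\lambda=2$ and $|X|>r^2/8$. For the second claim, take the lines of a projective plane of prime order $q-1=(1/2-o(1))r$. Then $n=q^2-q+1$ and $\lambda=q$.
\end{proof}

\section{Classification of Clause Languages}\label{sec:class}

\subsection{Gadgets}

A \emph{gadget} for a clause $C$ is a base $B$ such that an assignment to $\var(C)$ satisfies $C$ iff it extends to a model of $B$. The other variables of $B$ are \emph{auxiliary}. A language $\Gamma$ \emph{expresses} $C$ if some $\Gamma$-base is a gadget for $C$. Gadgets can be substituted into gadgets, using fresh auxiliary variables.

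\begin{lemma}\label{lem:gadget}
Let $K'$ arise from $K$ by replacing each clause $C$ with a gadget $B_C$ that has its own auxiliary variables. Then $\ID(K')=\ID(K)$ and $I_c(K')\ge I_c(K)$.
\end{lemma}

\begin{proof}
A conflict $M$ of $K$ gives the conflict $B_M=\bigcup_{C\in M}B_C$ of $K'$. This preserves variable-disjointness, so $\ID(K')\ge\ID(K)$. In a cover of $K'$, replace each auxiliary variable of $B_C$ by a variable of $C$. The original set meets every $\var(B_M)$, so the new set is a cover of $K$.

Conversely, let $M'$ be a conflict of $K'$ and put $M=\{C\in K\mid\var(C)\subseteq\var(M')\}$. Suppose that an assignment to $\var(K)$ satisfies $M$. For each $C\in K$ we can then set the auxiliary variables of $B_C$ so as to satisfy $M'\cap B_C$. This is clear for $C\in M$. For $C\notin M$, some variable of $C$ does not occur in $M'$, and we set the auxiliary variables as if that variable satisfied $C$. We obtain a model of $M'$, a contradiction. So $M$ is a conflict with $\var(M)\subseteq\var(M')$, and therefore $\ID(K')\le\ID(K)$.
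\end{proof}

\begin{lemma}\label{lem:express}
A non-trivial language $\Gamma$ expresses all unit clauses and all non-empty subclauses of its clauses. If $\Gamma$ is not IHS-B, then, up to exchanging signs, it also expresses all denials or all binary clauses. If in addition $\Gamma$ is finite, these gadgets can be built in polynomial time.
\end{lemma}

\begin{proof}
Let $(p,0),(0,q)\in\Gamma$. The set of all clauses of these two types on $p+q-1$ variables is inconsistent. Any MUS of this set contains a positive clause. Replacing one literal of that clause by a new variable $x$ turns the MUS into a gadget for the unit clause $x$. The clause $\neg x$ is obtained symmetrically. A literal $\ell$ can now be dropped from a clause by making its variable auxiliary and adding $\neg\ell$.

Suppose that $\Gamma$ is not IHS-B. There are three cases.
\begin{itemize}
\item $\Gamma$ has a type $(p,q)$ with $p,q\ge1$ and $p+q\ge3$. Up to signs, it expresses $u\wedge v\to z$. A denial $\{t_1,\dots,t_n\}$ then has the gadget $\{z_{j-1}\wedge t_j\to z_j\mid 2\le j\le n\}\cup\{\neg z_n\}$, where $z_1=t_1$.
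\item $\Gamma$ has types $(p,0)$ and $(0,q)$ with $p,q\ge2$. It expresses $u\vee v$ and $\neg u\vee\neg v$, and hence also $u\to v$, by the gadget $\{\neg u\vee\neg z,\ z\vee v\}$.
\item Otherwise, up to signs, $\Gamma$ allows only facts, rules and denials. Since it is not IHS-B, its denials have unbounded size. So $\Gamma$ is infinite and expresses all denials.
\end{itemize}
In the first two cases the gadgets have linear size and are given explicitly.
\end{proof}

\subsection{Two Obstructions}

\begin{lemma}\label{lem:wide}
From a graph $G$ with $n$ vertices one can build in polynomial time a base of facts and denials such that $\ID$ is the independence number of $G$ and $I_c\ge n/2$.
\end{lemma}

\begin{proof}
Take a fact for each vertex and each edge. For each vertex, take the denial formed by it and its incident edges. There is one MUS per vertex, and two MUSes share a variable iff their vertices are adjacent. Each variable occurs in at most two MUSes.
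\end{proof}

The second obstruction is a directed form of the Escher wall for odd cycles (see \cite{R99}). The idea of placing instances of the two paths problem at the crossings of a drawing comes from \cite{GKRSY03}.

\begin{lemma}\label{lem:binary}
From an integer $m\ge2$ and an instance $J$ of the two paths problem, one can build in time polynomial in $m$ and $|J|$ a base of binary clauses with $\ID\ge m$ if $J$ is positive, and $\ID\le1$ if $J$ is negative. For one fixed negative instance $J$, the base has $I_c\ge m/2$.
\end{lemma}

\begin{proof}
In the real projective plane, choose distinct points $x_1,\dots,x_m$ on the line at infinity. They will also serve as variables. Through each $x_i$ draw two parallel affine lines $\ell_i,\ell_i'$ with opposite orientations, so that no three of the $2m$ lines meet in an affine point. Around each affine crossing take a small disc, and associate a fresh copy of $J$ with it. One line enters the disc at $s_1$ and leaves at $t_1$, and the other enters at $s_2$ and leaves at $t_2$.

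The arcs of the copies, and the oriented segments between consecutive discs, become rules. Let $a_i,b_i$ be the first and last terminals on $\ell_i$, and let $a_i',b_i'$ be those on $\ell_i'$. Add the clauses
\[
x_i\to a_i,\qquad b_i'\to x_i,\qquad b_i\to\neg x_i,\qquad\neg x_i\to a_i',
\]
drawn along the four rays that end at $x_i$. Call the last two \emph{odd}. The odd clauses are the only clauses that are not rules. Since the orientations are opposite, the two odd rays approach $x_i$ from one side of the line at infinity, and the other two rays approach it from the other side.

If $J$ is positive, follow each line and use the two disjoint paths in the discs. The line $\ell_i$ gives $x_i\to\neg x_i$, and $\ell_i'$ gives $\neg x_i\to x_i$. We obtain $m$ variable-disjoint conflicts. If $J$ is the negative instance with arcs $s_1c,s_2c,ct_1,ct_2$, the same procedure gives $m$ conflicts with each variable in at most two of them. Hence $I_c\ge m/2$ in that case.

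Now let $J$ be any negative instance and let $M$ be a conflict. In the implication digraph of $M$, each clause $\alpha\vee\beta$ gives the arcs $\neg\alpha\to\beta$ and $\neg\beta\to\alpha$. Since $M$ is inconsistent, some strong component is closed under negation \cite{APT79}. The arcs that change the sign of a literal are exactly those of the odd clauses. So this component contains a literal on some $x_i$, and therefore a path from $x_i$ to $\neg x_i$. This path traverses odd clauses an odd number of times.

The positive literals of a copy of $J$ can be entered only at $s_1,s_2$ and left only at $t_1,t_2$. For the negative literals it is the reverse. So each visit to a copy follows, forwards or backwards, a directed path of $J$ from some $s_g$ to some $t_h$. Draw this visit as the chord $s_gt_h$ of the disc. The whole path becomes a closed curve. When the curve passes through a point $x_j$, it crosses the line at infinity iff exactly one of the two rays used is odd. It therefore crosses that line an odd number of times, and it is non-contractible.

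Suppose that two conflicts are variable-disjoint. Their curves can meet only where one uses the chord $s_1t_1$ and the other uses the chord $s_2t_2$ of the same disc. This would make $J$ positive, so the curves are disjoint. But any two non-contractible closed curves in the projective plane intersect. Hence $\ID\le1$.
\end{proof}

\subsection{The Dichotomy}

For $k\ge1$, let $F_\Gamma(k)$ be the supremum of $I_c(K)$ over the $\Gamma$-bases $K$ with $\ID(K)\le k$.

\begin{theorem}\label{thm:class}
Let $\Gamma$ be a non-trivial clause language.
\begin{itemize}
\item[(1)] If $\Gamma$ is IHS-B of width $r$ and $(1,1)\notin\Gamma$, then $F_\Gamma(k)=rk$.
\item[(2)] If $\Gamma$ is IHS-B of width $r$ and $(1,1)\in\Gamma$, then $r^2k/8<F_\Gamma(k)\le3r^2k$.
\item[(3)] If $\Gamma$ is not IHS-B, then $F_\Gamma(1)=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Taking variable-disjoint copies of a base shows that $F_\Gamma(k)\ge kF_\Gamma(1)$. In (1) and (2) we may assume that $\{(1,0),(0,r)\}\subseteq\Gamma\subseteq\Gamma_r$.

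(1) Each MUS has at most $r$ variables, and the variables of a largest family of variable-disjoint MUSes form a cover. For the lower bound, take $2r-1$ facts and all denials of size $r$ on them. This base has $\ID=1$ and $I_c=r$.

(2) The upper bound is Theorem~\ref{thm:upper}. By Lemma~\ref{lem:express}, $\Gamma$ expresses all denials of size at most $r$. So Lemma~\ref{lem:gadget} carries the base of Theorem~\ref{thm:lower} over to $\Gamma$.

(3) According to the outcome of Lemma~\ref{lem:express}, apply Lemma~\ref{lem:gadget} either to the base of Lemma~\ref{lem:wide} for a large complete graph, or to the base of Lemma~\ref{lem:binary} for the fixed negative instance and a large $m$.
\end{proof}

Together with Proposition~\ref{prop:range}, this shows that the six postulates determine the measure up to a factor $3r^2$ on IHS-B bases of width $r$. On every other non-trivial language they leave an unbounded range. We can also decide when the inequality $\ID\le\delta_{hs}$ of \cite{J14} has a converse.

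\begin{corollary}
Over a non-trivial language $\Gamma$, $\delta_{hs}$ is bounded by a function of $\ID$ iff $\Gamma$ is IHS-B and $(1,1)\notin\Gamma$.
\end{corollary}

\begin{proof}
In case (1), remove the facts of a largest family of variable-disjoint MUSes. This gives $\delta_{hs}\le r\ID$. In case (2), use the example of the introduction and pad each denial with $r-1$ fresh facts. In case (3), use $I_c\le\delta_{hs}$.
\end{proof}

\section{Computation of $\ID(K)$}\label{sec:comp}

The encodings of \cite{J14} take the list of all MUSes as input. The algorithm of Theorem~\ref{thm:upper} needs no such list, but it returns only an approximation. Exact computation is hard already at width two. (The two paths problem has been used in a similar way for finding single MUSes of a given shape; see \cite{KC26}.)

\begin{proposition}
Deciding whether a $\Gamma_2$-base has $\ID\ge2$ is NP-complete.
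\end{proposition}

\begin{proof}
Two disjoint grounded sets, each containing a denial, form a certificate. For hardness, turn the arcs of an instance of the two paths problem into rules. Add the facts $s_1,s_2$ and the denials $\{s_1,t_1\}$ and $\{s_2,t_2\}$. Disjoint grounded sets that contain these two denials have one fact each. So they exist iff the two disjoint paths do.
\end{proof}

\begin{theorem}\label{thm:approx}
Let $\Gamma$ be a finite non-trivial clause language. If $\Gamma$ is IHS-B of width $r$, then $\ID$ can be approximated on $\Gamma$-bases within a factor $3r^2$ in polynomial time. Otherwise, approximating it within any constant factor is NP-hard.
\end{theorem}

\begin{proof}
The number $m$ computed in Theorem~\ref{thm:upper} satisfies $m\le\ID\le I_c\le3r^2m$.

If $\Gamma$ is not IHS-B, then Lemmas~\ref{lem:gadget} and~\ref{lem:express} translate either the bases of Lemma~\ref{lem:wide} or those of Lemma~\ref{lem:binary} into $\Gamma$-bases, in polynomial time and without changing $\ID$. In the first case, an approximation within a factor $c$ would approximate the independence number within $c$. In the second case, taking $m>c$, it would decide the two paths problem.
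\end{proof}

\section{Conclusion}\label{sec:concl}

On clausal bases, the distribution index and the contension measure are the packing and covering numbers of one hypergraph. Among non-trivial clause languages, a small index forces a small set of variables through which all conflicts pass exactly for the IHS-B languages. The worst ratio between the two measures is $r$ without rules and $\Theta(r^2)$ with rules. The coefficient of $r^2$ remains open; our bounds place it between $1/4-o(1)$ and $3$. We also do not know whether $\ID$ can be approximated on $\Gamma_r$-bases within $o(r^2)$. By Theorem~\ref{thm:lower}, such a guarantee could not be certified by a cover.

\end{document}
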